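# Lossless model-free subsampling for massive data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model-free subsample is meant to stand in for the full data in whatever analysis is chosen later. We determine how large it must be for its Le Cam deficiency, relative to $N$ independent observations, to tend to zero. Up to one factor $\log N$, the answer is the least $k$ such that, outside a set of probability $k/N$, all candidate log-densities lie within $o(N^{-1/2})$ of one $k$-dimensional linear space. This characterization holds locally for every family with bounded log-densities, and globally for all solid classes in Fourier and wavelet bases. A parallel result covers all bounded kernels. The lower bound applies to arbitrary data-dependent selection, and moment matching attains the upper bound. Metric entropy does not determine the answer. For Hölder densities with exponent $\alpha\le1$ in dimension $d>2\alpha$, we also show that the number of observations that can be discarded is $N^{1/2+\alpha/d}$, up to logarithms.

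**Keywords** Data compression · Kolmogorov width · Le Cam deficiency · Model-free subsampling · Sufficiency

## 1 Introduction

A massive dataset is often reduced to a subsample before anyone knows how it will be analyzed. Model-based methods (Wang et al. 2018, 2019) optimize the subsample for one regression model. Model-free methods, such as SPlit (Joseph and Vakayil 2022), instead make it resemble the full data.

Yi and Zhou (2023) proposed a model-free method called global likelihood subsampling (GLSS). It counts the observations near $M$ design points and then selects a subsample that follows these counts. For Hölder densities, their theory bounds a Kolmogorov distance. Their experiments address a larger aim, namely that one subsample should serve linear models, Gaussian processes, splines and classifiers alike. This raises two questions. When can a subsample replace the full data in *every* analysis? And could some other kind of rule do much better than reproducing finitely many sums?

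Earlier work treats parts of these questions. Turner et al. (2021) found the optimal subsample size for one task, the estimation of a Hölder density in $L^2$. Kernel thinning and its low-rank analysis (Dwivedi and Mackey 2024; Carrell et al. 2025) bound integration errors. Exact preservation of all decision problems forces sufficiency (see de Heide 2026), and approximate preservation is measured by the deficiency of Le Cam (1964). Hayashi and Tan (2018) found the length of approximately sufficient statistics in parametric models. Axelrod et al. (2024) studied the deficiency of a smaller independent sample, which corresponds to uniform random sampling. Barnes et al. (2020) bounded the Fisher information that survives quantization. To our knowledge, the deficiency of the best data-dependent subsample has not been characterized.

We characterize it through a *trimmed Kolmogorov width*. Up to a factor $\log N$ in size, an optimal rule keeps all observations in one small region and matches finitely many sums elsewhere. Thus a small lossless subsample exists only if the family is nearly exponential outside that region. This is a quantitative counterpart, for subsamples, of the Darmois–Koopman–Pitman theorem (Koopman 1936).

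Section 2 defines the problem and the algorithm. Section 3 states the results, and Sect. 4 applies them to standard classes. Section 5 discusses their limits. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Lossless subsamples

Let $(\mathcal X,\mu)$ be a standard Borel probability space, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. Let $\mathcal G$ be a class of functions with $0\in\mathcal G$ and $|g|\le L$ for all $g\in\mathcal G$. The full data $\mathcal Z=(z_1,\dots,z_N)$, $N\ge2$, are independent with $\mu$-density $f_g=e^g/\int e^g\,d\mu$, where $g\in\mathcal G$ is unknown. Their law is $P_g$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $L$, and they may change between occurrences.

A *rule of size $n$* chooses $A\subset\{1,\dots,N\}$ with $|A|\le n$. It may use all the data, private randomness, and a public seed $U$ independent of the data. An *unweighted* rule outputs $Y=(U,\{z_i:i\in A\})$. A *weighted* rule also attaches a weight $\omega_i\in N^{-2}\mathbb Z\cap[0,N]$ to each selected point. Some limit on precision is necessary, since one real number could encode the whole dataset. There are at most $e^B$ possible choices of indices and weights, where

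$$B=n\log(eN/n)\ \text{ for unweighted rules},\qquad B=6n\log N\ \text{ for weighted rules}.$$

The deficiency of the rule is

$$\delta(Y;\mathcal G)=\inf_R\ \sup_{g\in\mathcal G}\ \mathrm{TV}\big(\mathrm{Law}_g(R(Y)),\,P_g\big),$$

where $R$ ranges over randomized maps into $\mathcal X^N$. Any procedure designed for the full data can be run on $R(Y)$. For every loss with values in $[0,1]$, its risk then changes by at most this total variation distance. A sequence of rules is *lossless* if its deficiency tends to zero. We write $\delta_n(\mathcal G)$ for the infimum of $\delta(Y;\mathcal G)$ over rules of size $n$ of the kind under consideration.

We also use

$$S_g=\sum_{i=1}^N g(z_i),\qquad \Lambda_Y(g)=\mathbb E_0\mathrm{Var}_0(S_g\mid Y),\qquad \mathcal G_N=\{g\in\mathcal G:N\,\mathrm{Var}_\mu g\le L^2\}.$$

Here $\Lambda_Y(g)$ is the least mean squared error, under $P_0$, with which the full-data log-likelihood of $g$ can be recovered from $Y$. The class $\mathcal G_N$ is the local part of the family around $\mu$. Any member of the family can serve as $\mu$, at the cost of doubling $L$.

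### 2.2 Trimmed moment matching

For $k\ge1$, a pair $(V,E)$ has *order $k$* if $V\subset L^2(\mu)$ is a linear space containing the constants, $\dim V\le k$, and $E\subset\mathcal X$ satisfies $\mu(E)\le k/N$. Define

$$\rho_{V,E}(g)=\min_{v\in V}\|(g-v)1_{E^c}\|,\qquad w_k(\mathcal G)=\inf_{(V,E)\text{ of order }k}\ \sup_{g\in\mathcal G}\rho_{V,E}(g).$$

We call $w_k$ the trimmed width. With $E$ empty, it is the Kolmogorov width (Pinkus 1985) modulo constants. Trimming is needed because a subsample can keep every observation in a small set, however complicated the family is there.

If $\Pi$ is the orthogonal projection onto $\{v1_{E^c}:v\in V\}$, then

$$\rho_{V,E}^2(g)=\|g\|^2-\|g1_E\|^2-\|\Pi g\|^2. \tag{1}$$

Hence, if $\varphi_1,\dots,\varphi_D$ are orthonormal and $\sum_j\varphi_j^2\le H$ pointwise, every pair of order $k$ satisfies

$$\sum_{j\le D}\rho_{V,E}^2(\varphi_j)\ge D-Hk/N-k. \tag{2}$$

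**Algorithm 1** Trimmed moment matching

*Input:* the data, a pair $(V,E)$ of order $k$, and a size $n\ge k$.

1. If more than $n-k$ observations lie in $E$, declare failure by returning the empty set.
2. Keep each observation in $E$ with weight one.
3. Among the other observations, choose at most $k$ with nonnegative weights such that $\sum_i\omega_iv(z_i)=\sum_{z_i\notin E}v(z_i)$ for all $v\in V$.
4. Round the weights down to multiples of $N^{-2}$.

Step 3 is possible by Carathéodory's theorem, and the weights sum to at most $N$ because $1\in V$. It is the known recombination step (Litterer and Lyons 2012; Turner et al. 2021), and takes time linear in $N$ and polynomial in $k$. Approximating log-likelihoods in a fixed linear space is also an established idea (Huggins et al. 2017). GLSS has a similar form, with $E$ empty and $V$ generated by indicators of balls.

## 3 Theoretical results

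We first bound the loss of Algorithm 1.

**Lemma 1** *Run Algorithm 1 with $n\ge Ck$.*

*(i) If $|g|\le L$, then $\Lambda_Y(g)\le 2N\rho_{V,E}^2(g)+CN^{-2}+C(1+N\,\mathrm{Var}_\mu g)e^{-n/4}$.*

*(ii) Suppose that each $g\in\mathcal G$ has some $v\in V$ with $|v|\le L$ on $E^c$ and $\|(g-v)1_{E^c}\|\le w$. Then $\delta(Y;\mathcal G)\le C(\sqrt N w+N^{-1}+e^{-n/2})$.*

The weights can be removed by encoding them in the choice of further points. Encoding a message in a subsample is an idea of Turner et al. (2021).

**Lemma 2** *Let $\mu$ be nonatomic, $n\le N/2$, and $30n_1\log N\le n\log(eN/n)$. There is an unweighted rule of size $n$ from which the output of Algorithm 1, run with size $n_1$, can be recovered with probability at least $1-C/N$ under every $P_g$.*

The converse rests on an inverse theorem for small-ball probabilities. It is in the spirit of inverse Littlewood–Offord theory (Tao and Vu 2009), and its constants do not depend on the dimension. The proof uses ridge leverage scores (Alaoui and Mahoney 2015).

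**Lemma 3** *Let $W_1,\dots,W_M$ be independent with law $\mu$, let $\Phi:\mathcal X\to\mathbb R^J$ be measurable, and let $r>0$ and $\beta\ge1$. Suppose that $\mathbb P(|\sum_i\Phi(W_i)-s|\le r)\ge e^{-\beta}$ for some $s$. Then there are an affine subspace $F\subset\mathbb R^J$ and a set $E$ such that, with an absolute constant $C$,*

$$\dim F\le C\beta,\qquad \mu(E)\le C\beta/M,\qquad M\int_{E^c}\mathrm{dist}^2(\Phi,F)\,d\mu\le Cr^2 .$$

**Lemma 4** *For every rule of size $n\le N/2$ there is a single pair $(V,E)$ of order $CB$ such that $N\rho_{V,E}^2(g)\le C\Lambda_Y(g)$ for all $g\in L^2(\mu)$. The constant is absolute.*

The next lemma connects likelihood recovery with deficiency.

**Lemma 5** *For any rule, put $\Lambda=\sup_{g\in\mathcal G_N}\Lambda_Y(g)$. Then $c\Lambda^{3/2}\le\delta(Y;\mathcal G_N)\le C\Lambda^{1/2}$.*

Theorems 6–8 hold for both kinds of rule, with the corresponding $B$, whenever $n\le N/2$. In the upper bounds we put

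$$k=cB/\log N,\qquad \varepsilon=N^{-1}+e^{-k}.$$

These upper bounds assume $k\ge1$ and, for unweighted rules, that $\mu$ is nonatomic. Note that $k\asymp n$ for weighted rules, and also for unweighted rules with $n\le N^{1-\eta}$ and $\eta>0$ fixed.

**Theorem 6** *For every class $\mathcal G$,*

$$c\big(\sqrt N\,w_{CB}(\mathcal G_N)\big)^3\ \le\ \delta_n(\mathcal G_N)\ \le\ C\big(\sqrt N\,w_k(\mathcal G_N)+\varepsilon\big).$$

*The lower bound also holds for $\delta_n(\mathcal G)$.*

No smoothness or convexity is assumed here. To match the bounds over the whole family, we use solid classes, a standard setting of minimax theory (Donoho et al. 1990).

Let $(\varphi_j)$ be orthonormal in $L^2(\mu)$. The class $\mathcal G=\{\sum_j\theta_j\varphi_j:\theta\in\Theta\}$ is *solid* if $\theta\in\Theta$ and $|\theta'_j|\le|\theta_j|$ for all $j$ imply $\theta'\in\Theta$. The system is *$\kappa$-regular* if, for every measurable $E$,

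$$\mu\Big(\bigcup\big\{\{\varphi_j\ne0\}:\ \|\varphi_j1_E\|^2\ge1/4\big\}\Big)\le\kappa\,\mu(E). \tag{3}$$

A system with $\varphi_j^2\le H$, such as the Fourier or Walsh system, satisfies (3) with $\kappa=4H$. Compactly supported wavelet bases on $[0,1]^d$ are also regular. Indeed, each $\varphi_j$ vanishes outside a cube $I_j$ and satisfies $\varphi_j^2\le C/\mu(I_j)$. The cubes involved in (3) therefore have $\mu(E\cap I_j)\ge c\mu(I_j)$, and the Hardy–Littlewood maximal inequality bounds their union.

**Theorem 7** *If $\mathcal G$ is solid in a $\kappa$-regular system, then, with constants depending only on $L$ and $\kappa$,*

$$c\min\big\{1,\sqrt N\,w_{CB}(\mathcal G)\big\}^3\ \le\ \delta_n(\mathcal G)\ \le\ C\big(\sqrt N\,w_k(\mathcal G)+\varepsilon\big).$$

Thus a lossless rule of size $n$ requires $w_{Cn\log N}=o(N^{-1/2})$. Conversely, if $n\to\infty$ and $w_{cn}=o(N^{-1/2})$, then Algorithm 1 with a suitable pair is lossless.

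Kernel classes need no regularity condition.

**Theorem 8** *Let $\mathcal G$ be the ball of radius $L$ in a separable reproducing kernel Hilbert space whose kernel is measurable and bounded by one. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the kernel in $L^2(\mu)$. Then $\delta_n(\mathcal G)\le C(\sqrt{N\lambda_{\lfloor k\rfloor}}+\varepsilon)$. If $\lambda_{\lceil CB\rceil}\ge1/N$, then $\delta_n(\mathcal G)\ge c$.*

**Remark 1** Suppose that $tg\in\mathcal G$ for all $g\in\mathcal G$ and $t\in[0,1]$, and that some rule of size $n\le N/2$ has deficiency zero. Applying Lemmas 4 and 5 to $g/\sqrt N$ gives $\rho_{V,E}(g)=0$ for all $g\in\mathcal G$. The family is then exponential, of dimension at most $CB$, outside a set of measure at most $CB/N$.

When no small subsample is lossless, one may ask how many observations can be dropped. We answer this for Hölder exponents in the range $0<\alpha\le1$ considered by Yi and Zhou (2023).

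**Theorem 9** *Let $\mu$ be uniform on $[0,1]^d$. Let $\mathcal G$ consist of all $g$ with $|g|\le L$ and $|g(x)-g(y)|\le L|x-y|^\alpha$, where $0<\alpha\le1$ and $\alpha<d/2$. Put $\gamma=1/2+\alpha/d$, and consider unweighted rules that discard exactly $m$ observations.*

*(i) If $m=o((N/\log N)^\gamma)$, some such rule is lossless.*

*(ii) If $m/(N^\gamma\log(eN/m))\to\infty$, the deficiency of every such rule tends to one.*

In particular, discarding any fixed fraction of the data makes the deficiency tend to its largest possible value, however the points are chosen.

## 4 Examples

We call $n^*$ a *threshold* if lossless rules exist when $n/n^*\to\infty$, and none exist when $n\le cn^*/\log N$. Constants may now depend on the fixed parameters of the class.

### 4.1 Besov and Hölder classes

Let $1\le p,q\le\infty$ and $s>d/p$. Let $\theta_{j\cdot}$ be the wavelet coefficients of $g$ at level $j$. A Besov ball bounds the $\ell^q$ norm of the sequence $2^{j(s+d/2-d/p)}\|\theta_{j\cdot}\|_{\ell^p}$. This class is solid and uniformly bounded. Put $s_*=s-d(1/p-1/2)_+$. Truncating the expansion gives $w_k\le Ck^{-s_*/d}$.

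For the reverse bound, take a level with $D$ wavelets, where $4k\le D\le Ck$. Apply (2) with $H=CD$. When $k\le cN$, the average of $\rho_{V,E}^2$ over these wavelets is at least $1/2$. For $p\le2$, use the largest admissible multiple of one wavelet. For $p\ge2$, use equal coefficients with random signs. Either choice gives $w_k\ge ck^{-s_*/d}$.

By Theorem 7, the threshold is $N^{d/(2s_*)}$ if $s_*>d/2$. If $s_*\le d/2$, no unweighted rule of size $o(N)$ is lossless. For comparison, estimating a Hölder density in $L^2$ needs only about $N^{d/(2s+d)}/\log N$ selected points (Turner et al. 2021).

### 4.2 Entropy does not determine the size

On $[0,1]$, bounded Lipschitz balls and bounded-variation balls both have $L^2$ metric entropy of order $1/\epsilon$. For the Lipschitz ball, Lemma 1(ii) with step functions and Lemma 2 give unweighted lossless rules whenever $n/\sqrt N\to\infty$.

The ball of variation at most $L$ contains $(L/2)1_I$ for each cell $I$ of the uniform partition into $N$ intervals. These functions belong to $\mathcal G_N$. Applying (2) to the functions $\sqrt N1_I$, with $D=H=N$, gives $Nw_{N/4}^2(\mathcal G_N)\ge L^2/8$. By Theorem 6, no unweighted rule of size $o(N)$ is lossless.

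### 4.3 High-dimensional data

For the periodic Sobolev kernel of dominating mixed smoothness $s>1/2$, the eigenvalues have order $j^{-2s}(\log j)^{2s(d-1)}$. Theorem 8 gives the threshold $N^{1/(2s)}(\log N)^{d-1}$. The power of $N$ does not depend on $d$.

Sparsity gives no comparable saving. Let $\mu$ be uniform on $\{-1,1\}^d$, and let $g(x)=\theta\prod_{i\in I}x_i$, with $|\theta|\le L$ and one unknown set $I$ of size $q$. Take $\theta=L/\sqrt N$ and apply (2) with $D=H=\binom dq$. Theorem 6 shows that a lossless rule needs $B\ge c\min\{\binom dq,N\}$, although each model has only one nonzero coefficient.

## 5 Conclusion and discussion

For the classes in Theorems 6 and 7, the size of a lossless subsample is the dimension of a linear space that approximates the log-densities outside a small set, up to a factor $\log N$. Reproducing sums, as GLSS does, is therefore nearly optimal once the sums are well chosen and that set is kept in full.

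Three limits remain. We have not closed the logarithmic gaps. For classes outside Theorems 7 and 8, the matching bounds concern the local family only. Finally, the map that regenerates the data from Algorithm 1 samples a conditional distribution, and we do not claim that this can be done efficiently.

## Appendix

We use two published inequalities.

**(F1)** (Rudelson and Vershynin 2013, Corollary 2.4.) Let $\xi$ be a vector of independent uniform signs and $G$ a matrix of operator norm at most one. For every $y$, $\mathbb P(|G\xi-y|<\|G\|_{\rm HS}/2)\le2\exp(-c\|G\|_{\rm HS}^2)$, with $c$ absolute.

**(F2)** (Boucheron et al. 2013, Theorem 6.12.) Let $T\ge0$ be a function of independent variables, and let $T_i$ not depend on the $i$th variable. If $0\le T-T_i\le1$ and $\sum_i(T-T_i)\le T$, then $\mathbb P(T\le\mathbb ET/2)\le e^{-\mathbb ET/8}$.

**Proof of Lemma 1** Under any density bounded by $e^{2L}$, the number of observations in $E$ is binomial with mean at most $e^{2L}k$. Failure therefore has probability at most $\exp(2e^{2L}k+k-n)\le e^{-n/2}$.

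For $v\in V$, put $\tilde g=g1_E+v1_{E^c}$. On success, only rounding causes an error in the sum of $\tilde g$, so

$$\Big|S_{\tilde g}-\sum_{i\in A}\omega_i\tilde g(z_i)\Big|\le N^{-2}\sum_{i\le N}|\tilde g(z_i)|. \tag{4}$$

(i) Take $v$ attaining $\rho_{V,E}(g)$. Since $1\in V$, the function $g-\tilde g$ has mean zero, and $\mathbb E_0S_{g-\tilde g}^2=N\rho^2_{V,E}(g)$. Since $\tilde g$ is an orthogonal projection of $g$, the right side of (4) has $L^2(P_0)$ norm at most $L/N$.

Predict $S_g$ by the weighted sum in (4) on success, and by $\mathbb E_0S_g$ on failure. The fourth central moment of $S_g$ is at most $C(1+N\,\mathrm{Var}_\mu g)^2$. Cauchy–Schwarz then bounds the contribution of failure and proves (i).

(ii) Take the stated $v$, so that $|\tilde g|\le L$. Then $\|\sqrt{f_g}-\sqrt{f_{\tilde g}}\|\le e^Lw$. Subadditivity of the squared Hellinger distance gives $\mathrm{TV}(P_g,P_{\tilde g})\le e^L\sqrt Nw$.

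Let $R$ sample from $P_0(\cdot\mid Y)$. The density of $P_{\tilde g}(\cdot\mid Y)$ relative to this law is proportional to $e^{S_{\tilde g}}$. On success, (4) shows that it lies between $e^{-2L/N}$ and $e^{2L/N}$. Hence $R$ has total variation error at most $C/N+e^{-n/2}$ under $P_{\tilde g}$. Passing to $P_g$ adds at most $2\,\mathrm{TV}(P_g,P_{\tilde g})$. □

**Proof of Lemma 2** Divide $\mathcal X$ into $N^3$ numbered cells of equal measure. With probability at least $1-e^{2L}/N$, the observations lie in distinct cells.

A *label* is a set of at most $n_1$ pairs, each consisting of a rank in $\{1,\dots,n\}$ and a weight. There are at most $N^{4n_1}$ labels. The seed assigns an independent uniform label to every set of $n$ cells.

Let $A$ be the set chosen by Algorithm 1. For each $A'\supset A$ of size $n$, exactly one label lists the weights of the points of $A$ and their ranks within $A'$, ordered by cell. Output a set $A'$ whose cells carry this label, if one exists.

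The hypothesis gives $n_1\le n/2$, and the number of candidates is at least $(N/n)^{n/2}\ge N^{5n_1}$. So no candidate succeeds with probability at most $\exp(-N^{n_1})\le1/N$. □

**Proof of Lemma 3** Put $\lambda=r^2/\beta$. Generate $W_i$ by drawing independent points $W_i^+,W_i^-$ from $\mu$ and choosing between them with a uniform sign $\xi_i$. Define

$$\Delta_i=\tfrac12\big(\Phi(W_i^+)-\Phi(W_i^-)\big),\qquad \Gamma=\sum_i\Delta_i\Delta_i^\top,\qquad T=\mathrm{tr}\,\Gamma(\Gamma+\lambda I)^{-1}.$$

Define $\Gamma_i$ and $T_i$ in the same way with $\Delta_i$ omitted. Put $t_i=\Delta_i^\top(\Gamma_i+\lambda I)^{-1}\Delta_i$. The Sherman–Morrison formula gives

$$T=\sum_i\frac{t_i}{1+t_i},\qquad 0\le T-T_i=\frac{\lambda|(\Gamma_i+\lambda I)^{-1}\Delta_i|^2}{1+t_i}\le\frac{t_i}{1+t_i}.$$

Thus (F2) applies to $T$.

The matrix $G=(\Gamma+\lambda I)^{-1/2}[\Delta_1,\dots,\Delta_M]$ has norm at most one, and $\|G\|_{\rm HS}^2=T$. Given the pairs, the event in the hypothesis implies $|G\xi-y|\le r/\sqrt\lambda=\sqrt\beta$ for a fixed $y$. If $T>4\beta$, (F1) bounds its conditional probability by $2e^{-cT}$. Consequently, if $\mathbb ET>8\beta$,

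$$e^{-\beta}\le e^{-\mathbb ET/8}+2e^{-c\mathbb ET/2}.$$

In either case $\mathbb ET\le C\beta$.

By symmetry, $\mathbb E[T_1+Mt_1/(1+t_1)]\le2\mathbb ET$. Fix all the points except $W_1^+$ so that the conditional expectation obeys this bound. Let $F_0$ be spanned by the eigenvectors of $\Gamma_1$ with eigenvalues above $\lambda$. Then $\dim F_0\le2T_1\le4\mathbb ET$.

Put $F=\Phi(W_1^-)+F_0$. Then $t_1\ge\mathrm{dist}^2(\Phi(W_1^+),F)/(8\lambda)$, and hence

$$M\int\min\Big\{1,\frac{\mathrm{dist}^2(\Phi,F)}{8\lambda}\Big\}d\mu\le4\mathbb ET\le C\beta .$$

The set $E=\{\mathrm{dist}^2(\Phi,F)>8\lambda\}$ has the required properties. □

**Proof of Lemma 4** Let $g_1,g_2,\dots$ be dense in $L^2(\mu)$.

*Step 1: one pair for each average.* Fix $t$ and a probability vector $(\pi_j)_{j\le t}$. Put $\Phi=(\sqrt{\pi_j}g_j)_{j\le t}$, and take any $r^2>2\sum_j\pi_j\Lambda_Y(g_j)$. By Markov's inequality, $\sum_i\Phi(z_i)$ lies within $r$ of its conditional mean $s(Y)$ with $P_0$-probability at least $1/2$.

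For each fixed choice of indices $A$ and weights, the corresponding value of $s(Y)$ depends only on $U$ and $(z_i)_{i\in A}$. At least $M=\lceil N/2\rceil$ observations are independent of these. Condition on all but $M$ of those observations, and take a union bound over the at most $e^B$ choices. This gives the hypothesis of Lemma 3 with $\beta=B+1$.

Let $V$ be spanned by the constants and the coordinates of the projection of $\Phi$ onto $F$. Its dimension is at most $\dim F+1$. We obtain a pair of order $K=CB$ with $\sum_j\pi_j\rho_{V,E}^2(g_j)\le Cr^2/N$.

*Step 2: a random pair.* Consider the vectors

$$\big(\rho^2_{V,E}(g_j)-2C\Lambda_Y(g_j)/N\big)_{j\le t}$$

over all pairs of order $K$. Their convex hull meets $(-\infty,1/t)^t$. Otherwise a separating probability vector $\pi$ would contradict Step 1. So, renaming the constant, there is a random pair $(V_t,E_t)$ with finitely many values such that

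$$\mathbb E\rho^2_{V_t,E_t}(g_j)\le C\Lambda_Y(g_j)/N+1/t,\qquad j\le t. \tag{5}$$

*Step 3: a single pair.* Put $p_t(x)=\mathbb P(x\in E_t)$. Along a subsequence, $p_t\to p$ in the weak-star topology of $L^\infty$, and $\int p\,d\mu\le K/N$. Let $E=\{p>1/2\}$, so that $\mu(E)\le2K/N$.

Replacing $E_t$ by $E_t\cup E$ preserves (5). By (1), with inner products in $L^2(E^c)$,

$$\mathbb E\rho^2_{V_t,E_t\cup E}(g)=\langle g,(1-p_t)g\rangle-\langle g,\bar\Pi_tg\rangle .$$

Here $\bar\Pi_t$ is an average of projections of rank at most $K$. Along a further subsequence, $\bar\Pi_t$ converges in the weak operator topology to a positive operator $\bar\Pi$. Its trace is at most $K$, by Fatou's lemma. The operator $Q=(1-p)-\bar\Pi$ on $L^2(E^c)$ therefore satisfies

$$0\le\langle g,Qg\rangle\le C\Lambda_Y(g)/N .$$

This holds first for each $g_j$. It extends to all $g$ because both sides are bounded quadratic forms.

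Let $V_0$ be the spectral subspace of $Q$ for $[0,1/4]$. On $E^c$ we have $1-p\ge1/2$, so every unit vector $v\in V_0$ satisfies $\langle v,\bar\Pi v\rangle\ge1/4$. Hence $\dim V_0\le4K$. Also, $\mathrm{dist}^2(g1_{E^c},V_0)\le4\langle g,Qg\rangle$. Adding the constants to $V_0$ gives the required $V$. □

**Proof of Lemma 5** Fix $g\in\mathcal G_N$. Let $\ell=\log(dP_g/dP_0)$, which equals $S_g$ minus a constant. For the centered function $g_0=g-\int g\,d\mu$ and fixed $t$, we have $1\le\int e^{tg_0}d\mu\le1+C_t/N$. Therefore $\mathbb E_0e^{t|\ell|}\le C_t$.

Under $P_0$, let $\ell'$ be a conditionally independent copy of $\ell$ given $Y$. Then $\mathbb E_0(\ell-\ell')^2=2\Lambda_Y(g)$.

For the upper bound, let $R$ sample from $P_0(\cdot\mid Y)$. Its total variation error under $P_g$ is at most

$$\mathbb E_0\big|e^\ell-\mathbb E_0(e^\ell\mid Y)\big|\le\mathbb E_0\big[|\ell-\ell'|(e^\ell+e^{\ell'})\big]\le C\Lambda_Y(g)^{1/2}.$$

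For the lower bound, put $\delta=\delta(Y;\mathcal G_N)$. Give $0$ and $g$ equal prior probability, and estimate the indicator of the hypothesis $g$ under squared loss. The full-data posterior probability is $p=1/(1+e^{-\ell})$. Let $p_Y$ be the posterior probability given $Y$.

The difference of the two Bayes risks is the mean of $(p-p_Y)^2$ under the mixture, and it is at most $\delta$. Thus $\mathbb E_0(p-p_Y)^2\le2\delta$. With $p'=1/(1+e^{-\ell'})$, it follows that $\mathbb E_0(p-p')^2\le4\delta$.

Put $a=\max(|\ell|,|\ell'|)$. Then $|\ell-\ell'|\le4e^a|p-p'|$ and $|\ell-\ell'|\le2a$. Hölder's inequality gives

$$2\Lambda_Y(g)\le\mathbb E_0\big[|p-p'|^{4/3}(4e^a)^{4/3}(2a)^{2/3}\big]\le C\delta^{2/3}.\qquad\square$$

**Proof of Theorem 6** Lemmas 4 and 5 give the lower bound, and $\delta_n(\mathcal G)\ge\delta_n(\mathcal G_N)$.

For the upper bound, choose a pair of order $k$ that attains $w_k(\mathcal G_N)$ to within $N^{-3/2}$. Run Algorithm 1 with size $n_1=\lceil Ck\rceil$, and apply Lemmas 1(i) and 5. For weighted rules, a small constant in the definition of $k$ ensures $n_1\le n$. For unweighted rules, it ensures that Lemma 2 applies, which adds at most $C/N$ to the deficiency. □

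**Proof of Theorem 7** Given a pair $(V,E)$ of order $K$, define

$$J_1=\{j:\|\varphi_j1_E\|^2\ge1/4\},\qquad J_2=\{j:\|\Pi\varphi_j\|^2\ge1/4\}.$$

Then $|J_2|\le4K$. Let $\tilde V$ be spanned by $1$ and $\{\varphi_j:j\in J_2\}$, and let $\tilde E=\bigcup_{j\in J_1}\{\varphi_j\ne0\}$. By (3), the pair $(\tilde V,\tilde E)$ has order $CK$.

For $g=\sum_j\theta_j\varphi_j\in\mathcal G$, put

$$v=\sum_{j\in J_2}\theta_j\varphi_j,\qquad g^\circ=\sum_{j\notin J_1\cup J_2}\theta_j\varphi_j.$$

Solidity gives $|v|\le L$, and $g-v=g^\circ$ outside $\tilde E$. By (1), $\rho^2_{V,E}(\varphi_j)\ge1/2$ for $j\notin J_1\cup J_2$. Averaging over sign changes of the coefficients of $g^\circ$ yields some $g^*\in\mathcal G$ with

$$\|g^*\|=\|g^\circ\|,\qquad \rho_{V,E}^2(g^*)\ge\|g^\circ\|^2/2. \tag{6}$$

For the upper bound, start from a pair of order $k$ that attains $w_k(\mathcal G)$ to within $N^{-3/2}$. Then (6) gives $\|g^\circ\|\le\sqrt2\,(w_k(\mathcal G)+N^{-3/2})$ for all $g$. Apply Lemma 1(ii) to $(\tilde V,\tilde E)$, and use Lemma 2 as in the preceding proof.

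For the lower bound, start from the pair supplied by Lemma 4. We have $w_{CB}(\mathcal G)\le\sup_g\|g^\circ\|$. When $g^\circ\ne0$, put $t=\min\{1,L/(\sqrt N\|g^\circ\|)\}$. Then $tg^*\in\mathcal G_N$, and Lemma 4 with (6) gives $\Lambda_Y(tg^*)\ge c\min\{1,N\|g^\circ\|^2\}$. Lemma 5 completes the proof. □

**Proof of Theorem 8** Let $\varphi_j$ be the eigenfunctions with positive eigenvalues. The functions $\sqrt{\lambda_j}\varphi_j$ are orthonormal in the Hilbert space, so Bessel's inequality gives $\sum_j\lambda_j\varphi_j^2\le1$.

Truncate $g\in\mathcal G$ to the indices $j<\lfloor k\rfloor$. The result lies in $\mathcal G$, hence is bounded by $L$, and its $L^2$ error is at most $L\sqrt{\lambda_{\lfloor k\rfloor}}$. Lemmas 1(ii) and 2 give the upper bound.

Let the pair in Lemma 4 have order $K$, and suppose $\lambda_D\ge1/N$ for $D=\lceil4K\rceil$. Then (2) holds with $H=N$, so $\rho^2_{V,E}(\varphi_j)\ge1/2$ for some $j\le D$. The function $L\varphi_j/\sqrt N$ lies in $\mathcal G_N$. Lemmas 4 and 5 give the lower bound. □

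**Proof of Theorem 9** Constants may also depend on $d$ and $\alpha$.

(i) We adapt the shuffling argument of Axelrod et al. (2024). Divide the cube into $M\asymp N/\log N$ congruent cells, with $N/M\ge2e^{2L}\log N$. With probability tending to one, uniformly in $g$, no cell is empty.

Form $m$ disjoint groups of $\lfloor M/m\rfloor$ cells. The seed selects one cell uniformly from each group, independently. The rule discards the first observation in each selected cell, and acts arbitrarily if some cell is empty. The map $R$ inserts a uniform point in each selected cell and permutes the result at random.

Condition on the cell of every observation. Before permutation, the likelihood ratio of the modified sample to the original factorizes over the groups. Each factor is an average of $\lfloor M/m\rfloor$ independent variables, each with mean one and within $CM^{-\alpha/d}$ of one. The chi-squared divergence is therefore at most

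$$\exp(Cm^2M^{-1-2\alpha/d})-1\to0.$$

Randomly permuting both samples cannot increase their distance, and it leaves $P_g$ unchanged.

(ii) Put $\tau=\log(eN/m)$, so that $\binom Nm\le e^{m\tau}$.

*Step 1: a prior with product posterior.* Take a regular grid with $D$ cells, where $C_1N\le D\le2^dC_1N$ and $C_1$ is a large constant. Let $\psi_j$ be the multilinear hat functions at its vertices. They are nonnegative and sum to one. At most $2^d$ are nonzero at any point, and each support has volume at most $2^d/D$.

For a sign vector $\theta$, put $g_\theta=h\sum_j\theta_j\psi_j$ with $h=cD^{-\alpha/d}$. For small $c$, we have $g_\theta\in\mathcal G$, $h\le1$ and $f_{g_\theta}\le2$.

Give $\theta$ a prior proportional to $(\int e^{g_\theta}d\mu)^N$. For a sample $W$, let $\Psi(W)$ be the vector of sums $\sum_{x\in W}\psi_j(x)$. The posterior $p(\cdot\mid\mathcal Z)$ is then

$$\nu_b(\theta)=\prod_j\frac{e^{\theta_jb_j}}{2\cosh b_j},\qquad b=h\Psi(\mathcal Z).$$

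Each support contains a binomial number of observations with bounded mean. So all $b_j$ lie in $[0,1]$ with probability at least $1-CDe^{-1/h}\to1$.

*Step 2: a small-ball bound.* Let $W$ consist of $m$ independent points from $f_{g_\theta}$, and put $r^2=4^{-d-2}m/(2\tau)$. We claim that, for every $s$,

$$\mathbb P(|\Psi(W)-s|\le r)\le e^{-m\tau-2m}. \tag{7}$$

If the event is nonempty, it implies $|\Psi(W)-s'|\le2r$ for a fixed nonnegative vector $s'$ with sum $m$. The set $J=\{j:s'_j\ge2^{-d-1}\}$ has at most $2^{d+1}m$ elements.

Assign each point of $W$ to an index $j$ at which $\psi_j\ge2^{-d}$. An index outside $J$ that receives $a$ points contributes at least $4^{-d-1}a$ to $|\Psi(W)-s'|^2$. Hence at most $m/(2\tau)$ points are assigned outside $J$.

The other points lie in the supports indexed by $J$. Their union has probability at most $4^{d+1}m/D\le\eta e^{-\tau}$, where $\eta=4^{d+1}e/C_1$. The probability in (7) is thus at most

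$$2^m(\eta e^{-\tau})^{m-m/(2\tau)}\le(2\sqrt{e\eta})^me^{-m\tau}.$$

This proves (7) when $C_1$ is large.

*Step 3: the subsample cannot predict the posterior.* Put $u=h^2r^2/100$. The hypothesis gives $u/(h\sqrt N)\to\infty$. Since $\alpha<d/2$, also $u\to\infty$. For a distribution $\nu$ on sign vectors, define

$$\mathcal B(\nu)=\big\{b:\ 0\le b_j\le1\text{ for all }j,\ \ \nu_b\{\theta:\nu_b(\theta)\le e^u\nu(\theta)\}\ge2e^{-u}\big\}.$$

We show that $\mathcal B(\nu)$ is covered by at most $e^{2u}$ balls of radius $hr$. Since $(\log\cosh)''\ge2/5$ on $[0,1]$,

$$\sum_\theta\sqrt{\nu_b(\theta)\nu_{b'}(\theta)}\le e^{-|b-b'|^2/20}.$$

Suppose that $\mathcal B(\nu)$ contained $\lfloor e^{2u}\rfloor+1$ vectors $b^i$ at mutual distances above $hr$. Let $F_i$ be the set on which $\nu_{b^i}$ strictly exceeds all the other $\nu_{b^l}$. These sets are disjoint, and $\nu_{b^i}(F_i^c)\le e^{2u}e^{-5u}\le e^{-u}$. The definition of $\mathcal B(\nu)$ then gives $\nu(F_i)\ge e^{-2u}$ for every $i$, which is impossible. This proves the covering claim.

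Now fix a set $A$ of $N-m$ indices, and condition on $\theta$, $U$ and $(z_i)_{i\in A}$. The posterior $p(\cdot\mid Y)$ that would result from selecting $A$ is then fixed. By (7) and a union bound over $A$,

$$\mathbb P\big(b\in\mathcal B(p(\cdot\mid Y))\big)\le e^{m\tau}e^{2u}e^{-m\tau-2m}\to0 .$$

Together with Step 1, this shows that

$$\mathbb P\big(p(\theta\mid\mathcal Z)>e^up(\theta\mid Y)\big)\to1. \tag{8}$$

*Step 4: a separating event.* We finish with an information-spectrum argument of the kind used by Verdú and Han (1994). Let $a_\theta=\mathbb E[\log p(\theta\mid\mathcal Z)\mid\theta]$. Changing one observation changes $\log p(\theta\mid\mathcal Z)$ by at most $4h$. By the Efron–Stein inequality, its variance given $\theta$ is $O(Nh^2)=o(u^2)$. So it lies within $u/3$ of $a_\theta$ with probability tending to one.

For a dataset $x$, define $\mathcal L(x)=\{\theta:p(\theta\mid x)\ge e^{a_\theta-u/3}\}$. Then $\sum_{\theta\in\mathcal L(x)}e^{a_\theta}\le e^{u/3}$, and $\mathbb P(\theta\in\mathcal L(\mathcal Z))\to1$.

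By (8), $p(\theta\mid Y)\le e^{a_\theta-2u/3}$ with probability tending to one. Any regenerated dataset $R(Y)$ is independent of $\theta$ given $Y$. Hence

$$\mathbb P\big(\theta\in\mathcal L(R(Y))\big)\le o(1)+e^{-2u/3}e^{u/3}\to0 .$$

The prior average of $\mathrm{TV}(\mathrm{Law}_{g_\theta}(R(Y)),P_{g_\theta})$ therefore tends to one, uniformly over rules and maps $R$. □
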